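# Beyond the CPLD condition, quasinormality can cost a quadratic number of constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Andreani, Martínez and Schuverdt proved that the Constant Positive Linear Dependence (CPLD) condition implies quasinormality. Several weaker rank conditions guarantee quasinormality only after a local reduction of the constraints. We study how many constraints are needed to make a single system quasinormal at all its feasible points. A compact set described by $\ell$ constraints, which are locally reducible to the Mangasarian-Fromovitz case at each feasible point, has a quasinormal description with at most $\ell^2/4+O(\ell)$ inequalities. The leading term is optimal. For each $\ell\ge3$ we give such a set, defined by $\ell$ smooth equations with an error bound, whose smallest quasinormal description has exactly $\lfloor \ell^2/4\rfloor+2$ constraints. Moreover, $n+1$ quasinormal inequalities describe any compact smooth submanifold of $\mathbb R^n$ without boundary. Fewer constraints never suffice if the manifold is connected, has positive dimension and is not a boundary.

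**Key words:** Nonlinear Programming, Constraint Qualifications, CPLD condition, Quasinormality, Stiefel-Whitney classes.

## 1 Introduction

Whether a constraint qualification holds depends on the functions chosen to describe the feasible set. When one qualification fails to imply another, it may still be possible to obtain the second by rewriting the constraints. The number of constraints that this requires is a measure of the distance between the two conditions.

Andreani, Martínez and Schuverdt [1] proved that the CPLD condition of Qi and Wei [2] implies the quasinormality condition of Hestenes [3, 4]. CPLD was later weakened, successively, to relaxed CPLD [5], to the constant rank of the subspace component (CRSC) [6], and to constrained CRSC (C-CRSC) [7]. The theorem of [1] already fails for the first of these [5].

What survives is a local statement. Near a given point, one can delete some constraints and turn some inequalities into equalities so that the Mangasarian-Fromovitz condition (MFCQ), and hence quasinormality, holds. Lu [8] obtained such a reduction under the constant rank condition. Andreani, da Rosa and Secchin [7] obtained it under C-CRSC, which is reported in [9] to be the weakest known sufficient condition.

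These reductions change from point to point, whereas a model must be written down before its solution is known. We therefore ask for one system that is quasinormal on the whole feasible set. Under CPLD, by [1], the given system will do. We will prove that, for compact feasible sets, local reducibility also yields such a system, and that in the worst case the number of constraints grows from $\ell$ to $\ell^2/4+O(\ell)$. This growth occurs even for smooth equations that satisfy C-CRSC and an error bound.

It is classical that equations with independent gradients can only describe manifolds with trivial normal bundle. We know of no earlier bounds for the least size of a quasinormal description. Our lower bound shows that quasinormality forces the Stiefel-Whitney classes of a feasible manifold to come from a complex of small dimension. Extracting these classes from combinatorial data is an idea that Anderson and Davis [10] used for matroid bundles. Our upper bound combines a connectivity theorem of Bárány, Shlosman and Szűcs [11] with the poset methods of Quillen [12].

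Section 2 contains the definitions and the topological results that we quote. The lower and upper bounds are proved in Section 3. Section 4 gives the example that separates quasinormality from C-CRSC and the error bound. Section 5 has final remarks.

## 2 Definitions

A *system* is a pair of $C^1$ maps $h:\mathbb R^n\to\mathbb R^m$, $g:\mathbb R^n\to\mathbb R^p$. Its *size* is $\ell=m+p$, and it *describes* the set

$$X=\{x\in\mathbb R^n\mid h(x)=0,\ g(x)\le0\}.$$

For $x\in X$, let $I(x)=\{j\mid g_j(x)=0\}$. List the functions $h_i,-h_i,g_j$ as $c_1,\dots,c_{2m+p}$, and put

$$A(x)=\{j\mid c_j(x)=0\},\qquad V(z)=\{j\mid c_j(z)>0\}.$$

A family of vectors is *positively dependent* if some nontrivial nonnegative combination of it vanishes. It *positively spans* a subspace if its nonnegative combinations form that subspace. Let $\Delta(x)$ be the collection of sets $J\subset A(x)$ such that $\{\nabla c_j(x)\}_{j\in J}$ is not positively dependent. We regard $\Delta(x)$ as a subcomplex of the standard simplex $\Sigma\subset\mathbb R^{2m+p}$.

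A point $x\in X$ is *quasinormal* if there are no scalars $\lambda_i$ and $\mu_j\ge0$ ($j\in I(x)$), not all zero, with the following two properties:

- $\sum_i\lambda_i\nabla h_i(x)+\sum_j\mu_j\nabla g_j(x)=0$;
- along some sequence converging to $x$, we have $\lambda_ih_i>0$ and $\mu_jg_j>0$ for all the nonzero scalars.

The second is the sequential B-property of [1]. There are finitely many index sets, and $h_i$ and $-h_i$ are never positive together. So $x$ is quasinormal if and only if

$$V(z)\in\Delta(x)\quad\text{for all } z \text{ near } x. \tag{1}$$

A system is *quasinormal* if all its feasible points are. The KKT conditions hold at every quasinormal local minimizer of a $C^1$ objective [3, 4].

A system is *reducible* at $x\in X$ if there are a map $H$, whose components are chosen among the $h_i$ and the active $g_j$, and a set $J\subset I(x)$ such that:

- near $x$, the set $X$ coincides with $\{z\mid H(z)=0,\ g_j(z)\le0\ \forall j\in J\}$;
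- MFCQ holds for this subsystem, that is, $H'(x)$ has full row rank and some $\xi\in\ker H'(x)$ satisfies $\langle\nabla g_j(x),\xi\rangle<0$ for all $j\in J$.

This is implied by the MFCQ-reducibility of [7], and hence by each of CPLD, relaxed CPLD, CRSC and C-CRSC (see [9, Section 3.1]).

*Smooth* means $C^\infty$. A *manifold* is a smooth submanifold of a Euclidean space, without boundary. We write $N$ for its normal bundle and $S_x$ for the unit sphere of the normal space $N_x$. The Grassmannian $\mathrm{Gr}(r,q)$ is the set of orthogonal projectors of rank $r$ on $\mathbb R^q$. It is a compact connected manifold of dimension $r(q-r)$.

Cohomology has coefficients in $\mathbb Z_2$. A map is a *cohomology equivalence* if it induces isomorphisms in all degrees. A finite poset is identified with the simplicial complex of its chains, and $(-1)$-connected means nonempty. We use the following known results.

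**(T1)** A finite open cover of a sphere, all of whose nonempty intersections are contractible, has a nerve homotopy equivalent to the sphere. An order-preserving retraction $R$ of a finite poset with $R(a)\le a$ for all $a$ is a homotopy equivalence onto its image. See [13].

**(T2)** A vector bundle of rank $r$, with disc bundle $D$ and sphere bundle $S$, has a unique class $U\in H^r(D,S)$ that is nonzero on every fiber. Multiplication by $U$ is an isomorphism from the cohomology of the base onto $H^*(D,S)$. The Stiefel-Whitney classes $w_i$ satisfy $\mathrm{Sq}^iU=w_i\smile U$, where $\mathrm{Sq}^i$ is the Steenrod square. See [14, §8 and §10].

**(T3)** For a compact manifold $M$ of codimension $r\geq 1$, the classes $w_i(N)$ do not depend on the embedding, they generate the same ring as the classes of the tangent bundle, and $w_r(N)=0$ [14, §4 and §11]. If $\dim M\ge1$ and all their products of degree $\dim M$ vanish, then $M$ is a *boundary*, that is, it is diffeomorphic to the boundary of a compact smooth manifold with boundary [15].

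**(T4)** For $2\le s\le\kappa$, consider the $s$-tuples of pairwise disjoint nonempty subsets of $\{1,\dots,\kappa\}$, ordered by componentwise inclusion. This poset is $(\kappa-s-1)$-connected [11, 16]. It is the face poset of the deleted product of a simplex.

## 3 Main results

We begin with the lower bound, which needs two lemmas. For $z\notin X$, let $\omega(z)\in\Sigma$ be the normalized vector of violations,

$$\omega_j(z)=\frac{c_j(z)_+}{\sum_i c_i(z)_+},\qquad t_+=\max\{t,0\}.$$

**Lemma 1.** *Let $M$ be a compact connected manifold of codimension $r\ge1$, with geodesic distance $d_M$. Assume that $X$ coincides with $M$ in a neighborhood of $M$ and that every point of $M$ is quasinormal. Then, for each $x\in M$, there is $\delta_x>0$ such that the following hold.*

*(a) The vectors $\nabla c_j(x)$, $j\in A(x)$, positively span $N_x$, and $\Delta(x)$ is homotopy equivalent to $S^{r-1}$.*

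*(b) If $d_M(x,y)<\delta_x$ and $0<\varepsilon\le\delta_x$, then $v\mapsto\omega(y+\varepsilon v)$ is a cohomology equivalence from $S_y$ to $\Delta(x)$.*

*(c) If $d_M(x,y)<\delta_x$, then*

$$A(y)\subset A(x),\qquad \Delta(y)=\{J\in\Delta(x)\mid J\subset A(y)\}, \tag{2}$$

*and the inclusion $\Delta(y)\subset\Delta(x)$ is a cohomology equivalence.*

*Proof.* (a) An active $c_j$ attains its maximum over $M$ at $x$, so $\nabla c_j(x)\in N_x$. If $v\in N_x$ and $C$ is large, then $x$ is a local minimizer of $C\|z-x\|^2-\langle v,z-x\rangle$ over $X$. The KKT conditions express $v$ as a nonnegative combination of active gradients.

It follows that the sets $\{v\in S_x\mid\langle\nabla c_j(x),v\rangle>0\}$, $j\in A(x)$, cover $S_x$. Each is empty or an open hemisphere. By Gordan's theorem of the alternative their nerve is $\Delta(x)$, and (T1) applies.

(b) Use (1), continuity and a tubular neighborhood of $M$ to choose $\delta_x$ such that, whenever $d_M(x,y)<\delta_x$:

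- $A(y)\subset A(x)$, and for each $J\in\Delta(x)$ the family $\{\nabla c_j(y)\}_{j\in J}$ is not positively dependent;
- $y+\varepsilon v\notin X$ and $V(y+\varepsilon v)\in\Delta(x)$ for all $v\in S_y$ and $0<\varepsilon\le\delta_x$.

The maps in (b) then take values in $\Delta(x)$. Moving $y$ to $x$ along a shortest path and decreasing $\varepsilon$ changes them by a homotopy. So we may assume that $y=x$ and that $\varepsilon$ is as small as we wish.

The map $\Lambda(\lambda)=\sum_j\lambda_j\nabla c_j(x)$ sends $\Delta(x)$ into $N_x\setminus\{0\}$. The number $\langle\Lambda\omega(x+\varepsilon v),v\rangle$ has the sign of

$$\sum_{j\in A(x)}c_j(x+\varepsilon v)_+\langle\nabla c_j(x),v\rangle=\varepsilon\sum_{j\in A(x)}\langle\nabla c_j(x),v\rangle_+^2+o(\varepsilon),$$

where the remainder is uniform on $S_x$. By (a), this is positive for small $\varepsilon$. Hence $v\mapsto\Lambda\omega(x+\varepsilon v)$ is linearly homotopic to the inclusion $S_x\subset N_x\setminus\{0\}$. Thus the map in (b) induces a surjection in cohomology. Both spaces have the cohomology of $S^{r-1}$, so this surjection is an isomorphism.

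(c) Let $J\in\Delta(y)$. By Gordan's theorem, some $v\in S_y$ has $\langle\nabla c_j(y),v\rangle>0$ for all $j\in J$. Then $J\subset V(y+\varepsilon v)$ for small $\varepsilon$, so $J\in\Delta(x)$. The rest of (2) follows from the choice of $\delta_x$. For small $\varepsilon$, by (b), the map $v\mapsto\omega(y+\varepsilon v)$ is a cohomology equivalence both into $\Delta(y)$ and into $\Delta(x)$. Therefore the inclusion is one too. □

**Lemma 2.** *Let $K$ be a finite poset. For $t\in K$, let $\Delta_t$ be a subcomplex of $\Sigma$ with the cohomology of $S^{r-1}$. Assume that, for $t'\le t$, we have $\Delta_{t'}\subset\Delta_t$ and this inclusion is a cohomology equivalence. For a chain $\sigma$, write $\Delta_\sigma=\Delta_{\min\sigma}$, and define*

$$L=\bigcup_\sigma\sigma\times\Delta_\sigma\subset K\times\Sigma.$$

*Then there is $U\in H^r(K\times\Sigma,L)$ whose restriction to every pair $\sigma\times(\Sigma,\Delta_\sigma)$ is nonzero. Every class in $H^{r+i}(K\times\Sigma,L)$ has the form $a\smile U$ with $a\in H^i(K)$.*

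*Proof.* If $\tau$ is a face of $\sigma$, then $\Delta_\sigma\subset\Delta_\tau$. So the cells of $L$ are exactly the products $\sigma\times J$ with $\emptyset\ne J\in\Delta_\sigma$.

Filter the cellular cochains of $(K\times\Sigma,L)$ by $\dim\sigma$. The first page of the spectral sequence is

$$E_1^{i,j}=\bigoplus_{\dim\sigma=i}H^j(\Sigma,\Delta_\sigma).$$

Each summand is $\mathbb Z_2$ for $j=r$ and zero otherwise. The differential is made of the restrictions $H^r(\Sigma,\Delta_\tau)\to H^r(\Sigma,\Delta_\sigma)$, which are isomorphisms. So the only nonzero row is the simplicial cochain complex of $K$. Its constant $0$-cocycle $1$ gives a class $U$ that is nonzero over every vertex. The pair $\sigma\times(\Sigma,\Delta_\sigma)$ contains the fiber over $\min\sigma$, so $U$ is nonzero on it.

By the Künneth formula, multiplication by $U$ is an isomorphism

$$H^i(\sigma,\partial\sigma)\to H^{r+i}\big((\sigma,\partial\sigma)\times(\Sigma,\Delta_\sigma)\big).$$

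Add the simplices of $K$ one at a time, in order of dimension. Excision and the five lemma give the last assertion. □

We can now prove the lower bound.

**Theorem 1.** *Under the hypotheses of Lemma 1, assume that some product of the classes $w_i(N)$, of total degree $k\ge1$, is nonzero. Then*

$$m+p\ \ge\ r+k+1.$$

*Proof.* Call $t(x)=(A(x),\Delta(x))$ the *type* of $x\in M$. Let $K$ be the finite set of types that occur. Declare $(A',\Delta')\le(A,\Delta)$ if $A'\subset A$, $\Delta'=\{J\in\Delta\mid J\subset A'\}$, and $\Delta'\subset\Delta$ is a cohomology equivalence. This is a partial order, and Lemma 2 provides $L$ and $U$. We first show that $\dim K\ge k$.

Cover $M$ by finitely many open geodesic balls $O_i$ with centers $x_i$ and radii $\delta_{x_i}/2$. If $O_i$ meets $O_j$ and $\delta_{x_j}\le\delta_{x_i}$, then $d_M(x_i,x_j)<\delta_{x_i}$. So $t(x_j)\le t(x_i)$ by Lemma 1(c). Consequently, a partition of unity $\{\theta_i\}$ subordinate to this cover defines a continuous map

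$$f:M\to K,\qquad f(y)=\sum_i\theta_i(y)\,t(x_i).$$

Put $\varepsilon=\min_i\delta_{x_i}$ and fix $b\in\Sigma$. On the unit disc bundle $D$ of $N$, define

$$\Theta(y,\rho v)=\big(f(y),\ (1-\rho)b+\rho\,\omega(y+\varepsilon v)\big),\qquad v\in S_y,\ 0\le\rho\le1.$$

Let $\sigma$ be the smallest simplex containing $f(y)$. Then $\Delta_\sigma=\Delta(x_i)$ for some $i$ with $y\in O_i$. By Lemma 1(b), $\Theta$ maps $S_y$ to $\{f(y)\}\times\Delta_\sigma$ by a cohomology equivalence. Hence $\Theta$ is a map of pairs $(D,S)\to(K\times\Sigma,L)$, and $\Theta^*U$ is nonzero on every fiber. So $\Theta^*U$ is the class in (T2).

By Lemma 2, $\mathrm{Sq}^iU=a_i\smile U$ for some $a_i\in H^i(K)$. Applying $\Theta^*$ and (T2), we obtain

$$w_i(N)=f^*a_i\quad\text{for all } i. \tag{3}$$

A product of these classes of degree $k$ is nonzero, so $H^k(K)\ne0$ and $\dim K\ge k$.

Thus there is a chain of $k+1$ distinct types. Along it the active sets increase strictly, while the equalities are always active. So some $x\in M$ satisfies

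$$|I(x)|\le p-k. \tag{4}$$

Suppose that $m+|I(x)|\le r$. By Lemma 1(a), the gradients of the equalities and of the active inequalities form a basis of $N_x$. Positive spanning then forces $I(x)=\emptyset$ and $m=r$.

Now, the vectors $\nabla h_i(y)$ are linearly independent exactly when no choice of signs makes them positively dependent. By (2), this property is locally constant on $M$. Since $M$ is connected, these vectors trivialize $N$, and all $w_i(N)$ with $i\ge1$ vanish. This contradicts the hypothesis. Therefore $m+|I(x)|\ge r+1$, and (4) completes the proof. □

We turn to the construction of quasinormal systems. Call a family of vectors in an $r$-dimensional space *generic* if any $r$ or fewer of its members are linearly independent. The support of a nontrivial nonnegative relation in such a family has at least $r+1$ members, so it positively spans the space. Conversely, every positively spanning family has a strictly positive relation. In particular,

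$$\text{a generic family is positively dependent if and only if it positively spans.} \tag{5}$$

Lemma 3 supplies many generic local families. Lemmas 4 and 5 assemble them into few constraints.

**Lemma 3.** *Let $1\le r\le q$. There are finitely many vectors $v_\alpha\in\mathbb R^q$, with compact sets $C_\alpha$ and open sets $O_\alpha\supset C_\alpha$ in $\mathrm{Gr}(r,q)$, such that for every $P\in\mathrm{Gr}(r,q)$:*

*(a) the vectors $Pv_\alpha$ with $P\in C_\alpha$ positively span $\operatorname{range}P$;*

*(b) the vectors $Pv_\alpha$ with $P\in O_\alpha$ form a generic family in $\operatorname{range}P$.*

*Proof.* For $0<\varepsilon<1$, take a maximal $\varepsilon$-separated set of *centers* $P_i\in\mathrm{Gr}(r,q)$, in the operator norm. By comparison of volumes, at most $9^{q^2}$ centers lie within $4\varepsilon$ of a given one. Each center will receive $r+1$ vectors $v_\alpha\in\operatorname{range}P_i$. For these, $C_\alpha$ is the closed ball of radius $\varepsilon$ about $P_i$, and $O_\alpha$ is the open ball of radius $2\varepsilon$.

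In each $\operatorname{range}P_i$, fix a regular simplex inscribed in the unit sphere. Choose the vectors one at a time, one within $1/(2r)$ of each vertex. When choosing a vector at $P_i$, consider the projections by $P_i$ of the vectors already chosen at centers within $4\varepsilon$ of $P_i$. Any $r-1$ or fewer of these span a proper subspace of $\operatorname{range}P_i$, and the number of such subspaces is bounded in terms of $q$. By volume again, the new vector can be taken at distance at least $\delta$ from all of them, including $\{0\}$. Here $\delta\in(0,1)$ depends only on $r$ and $q$.

Given $P$, take $i$ with $\|P-P_i\|\le\varepsilon$. If $0\ne u\in\operatorname{range}P$, then $P_iu\ne0$. The simplex has inradius $1/r$, so some vector chosen at $P_i$ satisfies

$$\langle Pv_\alpha,u\rangle=\langle v_\alpha,P_iu\rangle\ge\|P_iu\|/(2r)>0.$$

This proves (a).

Now let $v_1,\dots,v_s$, $s\le r$, be vectors whose open sets contain $P$, listed in the order of choice. Put $\gamma_j(Q)=\|Qv_1\wedge\dots\wedge Qv_j\|$ and $\gamma_0=1$. On $\mathrm{Gr}(r,q)$ these functions have a Lipschitz constant $C$ depending only on $r$. At the center $Q$ of $v_j$, the construction gives $\gamma_j(Q)\ge\delta\gamma_{j-1}(Q)$. Hence

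$$\gamma_j(P)\ge\delta\gamma_{j-1}(P)-4C\varepsilon,$$

and so $\gamma_s(P)\ge\delta^r-4rC\varepsilon$. For small $\varepsilon$ this is positive, which proves (b). □

**Lemma 4.** *Let $\{a_\alpha\}_{\alpha\in\mathcal A}$ be a finite generic family that positively spans $\mathbb R^r$, $r\ge1$. Let $k\ge0$ and $\kappa=r+k+1$. Let $\mathcal P$ be the set of partial maps $\phi$ from $\{1,\dots,\kappa\}$ to $\mathcal A$ whose image indexes a positively spanning family, ordered by extension. Then $\mathcal P$ is $(k-1)$-connected.*

*Proof.* Let $\mathcal F$ be the poset of subsets of $\mathcal A$ that index positively spanning families. These subsets are exactly the supports of the points of the polytope

$$\Big\{\mu\ge0\ \Big|\ \sum_\alpha\mu_\alpha a_\alpha=0,\ \sum_\alpha\mu_\alpha=1\Big\}.$$

So $\mathcal F$ is its poset of nonempty faces, and $F\in\mathcal F$ corresponds to a face of dimension $|F|-r-1$. A vertex has $|F|=r+1$, which shows that $\mathcal P\ne\emptyset$. This settles the case $k=0$.

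Let $k\ge1$. Order the disjoint union $\mathcal P\sqcup\mathcal F$ by adding the relations $F<\phi$ whenever $F\subset\operatorname{im}\phi$. By (T1), the retraction $\phi\mapsto\operatorname{im}\phi$ is a homotopy equivalence onto $\mathcal F$. Since $\mathcal F$ has a largest element, the union is contractible.

Build this union from $\mathcal P$ by adding the sets $F$ in order of increasing size. Adding $F$ attaches a cone over the join

$$\{F'\in\mathcal F\mid F'\subsetneq F\}\ *\ \{\phi\in\mathcal P\mid F\subset\operatorname{im}\phi\}. \tag{6}$$

The first factor is a sphere of dimension $|F|-r-2$, empty if $|F|=r+1$.

If $|F|>\kappa$, the second factor is empty, and (6) is a sphere of dimension at least $k$.

If $|F|\le\kappa$, restricting $\phi$ to $\phi^{-1}(F)$ retracts the second factor onto $\{\phi\mid\operatorname{im}\phi=F\}$. By (T1) and (T4), that factor is $(\kappa-|F|-1)$-connected. The join suspends it $|F|-r-1$ times, so the join is $(\kappa-r-2)$-connected.

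In both cases (6) is $(k-1)$-connected. Attaching a cone over such a complex does not change $\pi_i$ for $i\le k-1$. The final complex is contractible, so $\mathcal P$ is $(k-1)$-connected. □

**Lemma 5.** *Let $B$ be a compact manifold of dimension $k$ and let $W\subset\mathbb R^n$ be open. Let $P:B\to\mathrm{Gr}(r,q)$, $r\ge1$, and $f:W\to B$ be smooth. Let $u:W\to\mathbb R^q$ be of class $C^t$, $1\le t\le\infty$, with $u(z)\in\operatorname{range}P(f(z))$ for all $z$. Assume that $\operatorname{rank}u'\ge r$ on $M=u^{-1}(0)$.*

*Then $M$ is a $C^1$ submanifold of codimension $r$. It is described in $W$ by a quasinormal system of $r+k+1$ inequalities of class $C^t$, whose active gradients are normal to $M$.*

*Proof.* Write $E_y=\operatorname{range}P(y)$ and $\kappa=r+k+1$, and take the data of Lemma 3. Triangulate $B$ so finely that $P(\sigma)\subset O_\alpha$ whenever $\sigma$ is a closed simplex and $P(\sigma)$ meets $C_\alpha$. Put

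$$\mathcal A(\sigma)=\{\alpha\mid P(\sigma)\cap C_\alpha\ne\emptyset\}.$$

For $y\in\sigma$, the family $\{P(y)v_\alpha\}_{\alpha\in\mathcal A(\sigma)}$ is generic and positively spans $E_y$. For a fixed subfamily, positive spanning is an open condition on $y$, and positive dependence is a closed one. By (5) and the connectedness of $\sigma$, the poset of Lemma 4 is the same for all $y\in\sigma$. Call it $\mathcal P(\sigma)$. If $\tau$ is a face of $\sigma$, then $\mathcal P(\tau)\subset\mathcal P(\sigma)$.

Each $\mathcal P(\sigma)$ is $(k-1)$-connected and $\dim\sigma\le k$. Extending over one skeleton at a time, we obtain a continuous map $\Psi$ from $B$ to the complex of all partial maps, with $\Psi(\sigma)\subset\mathcal P(\sigma)$ for every $\sigma$.

The point $\Psi(y)$ lies in the relative interior of a unique chain. Let $\phi_y$ be the least element of this chain. For $y'$ near $y$, the chain of $y'$ contains that of $y$, so $\phi_y$ extends $\phi_{y'}$. Therefore the sets

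$$Z_{j\alpha}=\{y\in B\mid\phi_y(j)=\alpha\}$$

are closed. For fixed $j$ they are pairwise disjoint. Let $Z_j$ be their union.

Choose a smooth map $b_j$ with $b_j(y)\in E_y$ on $B$ and $b_j(y)=P(y)v_\alpha$ on $Z_{j\alpha}$. Since $\phi_y\in\mathcal P(\sigma)$ for $y\in\sigma$, and by (5), the following hold at every $y\in B$:

(i) the vectors $b_j(y)$ with $y\in Z_j$ positively span $E_y$;

(ii) every positively dependent subfamily of them also positively spans $E_y$.

In (ii), vectors with the same index $\alpha$ are merged before (5) is applied.

Let $\rho_j\ge0$ be a smooth function on $B$ whose zero set is $Z_j$. Define

$$G_j(z)=\langle b_j(f(z)),u(z)\rangle-\rho_j(f(z)),\qquad j=1,\dots,\kappa. \tag{7}$$

If $u(z)=0$, then $G(z)\le0$. If $u(z)\ne0$, then (i) gives an index $j$ with $G_j(z)>0$. So (7) describes $M$.

Let $x\in M$ and $y=f(x)$. Differentiating $u=(P\circ f)u$ at $x$ shows that $u'(x)$ takes values in $E_y$. By the rank hypothesis, its range is $E_y$. In a local frame of $E$, the map $u$ is thus a submersion at $x$. So $M$ is a $C^1$ submanifold with tangent space $\ker u'(x)$.

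The constraint $G_j$ is active at $x$ exactly when $y\in Z_j$. In that case $\rho_j$ has a minimum at $y$, so

$$\nabla G_j(x)=u'(x)^Tb_j(y).$$

This vector is normal to $M$.

Suppose that the gradients of a set $J$ of active constraints are positively dependent. Since $u'(x)^T$ is injective on $E_y$, the vectors $b_j(y)$, $j\in J$, are positively dependent too. By (ii) they positively span $E_y$, and this persists near $y$. Hence, for each $z$ near $x$, some $j\in J$ has $\langle b_j(f(z)),u(z)\rangle\le0$, and then $G_j(z)\le0$. So $J\not\subset V(z)$, and (1) holds. □

A system of inequalities $G\le0$ on an open set $W$, with compact feasible set $X$, extends to $\mathbb R^n$ at no cost. Take a smooth $\chi:\mathbb R^n\to[0,1]$ with compact support in $W$ and equal to $1$ near $X$. Replace each $G_j$ by

$$\chi G_j+1-\chi. \tag{8}$$

The feasible set is still $X$, and the constraints are unchanged near it.

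**Theorem 2.** *Every compact manifold $M\subset\mathbb R^n$ is described by a quasinormal system of $n+1$ smooth inequalities. If $M$ is connected, has positive dimension and is not a boundary, then every quasinormal system that describes $M$ has size at least $n+1$.*

*Proof.* Let $r$ be the codimension and let $f:W\to M$ be the nearest point projection on a tubular neighborhood. Apply Lemma 5 with $B=M$, with $P(y)$ the projector onto $N_y$, and with $u(z)=z-f(z)$. Since $k=n-r$, we obtain $n+1$ inequalities, which we extend by (8). The second assertion follows from (T3) and Theorem 1 with $k=n-r$. □

For example, let $q\ge3$ be odd and consider the set $\{vv^T\mid\|v\|=1\}$ in the space of symmetric $q\times q$ matrices. This projective space has Euler characteristic $1$, so it is not a boundary. Its smallest quasinormal description has exactly $q(q+1)/2+1$ constraints.

The next bound does not depend on the number of variables, and the feasible set need not be a manifold.

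**Theorem 3.** *Let a system of size $\ell=m+p$ and class $C^t$, $1\le t\le\infty$, describe a compact set $X$. Assume that it is reducible at every point of $X$. Then $X$ is described by a quasinormal system of*

$$\lfloor(\ell+1)^2/4\rfloor+p+1$$

*inequalities of class $C^t$. If the gradient of some equality constraint vanishes nowhere on $X$, then $\lfloor\ell^2/4\rfloor+p+2$ inequalities suffice.*

*Proof.* A reduction $(H,J)$ at $x$ describes $X$ and satisfies MFCQ at all feasible points $y$ near $x$. So the tangent cone $T_X(y)$ is convex and spans $\ker H'(y)$. Therefore the space $N_y:=T_X(y)^\perp$ is spanned by the rows of $H'(y)$, depends continuously on $y$, and has locally constant dimension $r$.

The parts of $X$ with different $r$ are disjoint compact sets. We can treat them in disjoint neighborhoods, pad the shorter systems with the constant constraint $-1\le0$, and apply (8). So assume that $r$ is constant.

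*Step 1: a submanifold containing $X$.* If $r=0$, let $M=W$ be a neighborhood of $X$ and go to Step 2.

Otherwise, cover $X$ by finitely many open sets $U_i$ in which reductions $(H_i,J_i)$ are valid as above. Take smooth $\varphi_i\ge0$, with compact support in $U_i$ and $\sum_i\varphi_i>0$ on $X$. Let $\theta_j$ be the sum of the $\varphi_i$ for which $g_j$ is a component of $H_i$. Define

$$F=(h_1,\dots,h_m,\theta_1g_1,\dots,\theta_pg_p).$$

Let $x\in X$. If $\theta_j(x)>0$, then $g_j(x)=0$ and $\nabla g_j(x)\in N_x$. If $\theta_j(x)=0$, then $\nabla\theta_j(x)=0$. Also, $\nabla h_i(x)\in N_x$ for all $i$. So $F(x)=0$ and the rows of $F'(x)$ lie in $N_x$. They include positive multiples of all the rows of some $H_i'(x)$ with $x\in U_i$, so they span $N_x$.

Let $B=\mathrm{Gr}(r,\ell)$ and let $f_0(x)\in B$ be the projector onto the range of $F'(x)$. Approximate the continuous map $f_0$ uniformly on $X$ by a polynomial map, and compose with the nearest point projection onto $B$. This gives a smooth map $f:W\to B$ on a neighborhood of $X$, with $\operatorname{rank}f(x)F'(x)=r$ on $X$.

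Put $u(z)=f(z)F(z)$. On $X$ we have $u=0$ and $u'=fF'$. Shrink $W$ so that $\operatorname{rank}u'\ge r$ on $W$. Lemma 5, with $P$ the identity, describes $M=u^{-1}(0)$ by quasinormal inequalities $G\le0$. Their number is

$$r+r(\ell-r)+1\le\lfloor(\ell+1)^2/4\rfloor+1.$$

The submanifold $M$ contains $X$, and its normal space at $x\in X$ is $N_x$.

If $\nabla h_1$ vanishes nowhere on $X$, let $B$ consist only of the projectors whose range contains the first coordinate vector $e_1$. Let $f_0(x)$ be the projector onto

$$\mathbb Re_1\oplus F'(x)\big(\nabla h_1(x)^\perp\big).$$

The second summand is orthogonal to $e_1$ and has dimension $r-1$, and $f_0(x)F'(x)$ again has rank $r$. Now $B$ is a copy of $\mathrm{Gr}(r-1,\ell-1)$. The same argument uses

$$r+(r-1)(\ell-r)+1=(r-1)(\ell-r+1)+2\le\lfloor\ell^2/4\rfloor+2$$

inequalities.

*Step 2: the position of $X$ in $M$.* Let $(H,J)$ be a reduction at $x$, with MFCQ direction $\xi$. We claim that, near $x$,

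$$X=\{z\in M\mid g_j(z)\le0\ \ \forall j\in J\}. \tag{9}$$

Near $x$, both $M$ and $\{H=0\}$ are $C^1$ graphs over their common tangent space $N_x^\perp$. Let $\eta$ and $\eta_0$ be the respective graph parametrizations, with $\eta(0)=\eta_0(0)=x$. Since $X\subset M$, we have $\eta(w)=\eta_0(w)$ whenever $w$ is small and $\eta_0(w)\in X$. This proves (9) if $J=\emptyset$.

Otherwise put $\Phi=\max_{j\in J}g_j\circ\eta$ and $\Phi_0=\max_{j\in J}g_j\circ\eta_0$. Both vanish at $0$ and, near $0$, decrease strictly in the direction $\xi$. If $\Phi_0(w)\le0$, then $\eta(w)=\eta_0(w)\in X$. If $\Phi_0(w)>0$ and $w$ is small, then $\Phi_0(w+\tau\xi)=0$ for some small $\tau>0$. Hence $\Phi(w+\tau\xi)=0$, and so $\Phi(w)>0$. This proves (9).

*Step 3: the remaining $p$ constraints.* Cover $X$ by finitely many open balls $O_i\subset W$, each with the set $J_i$ of a reduction at its center. Take them so small that (9) holds in $O_i$, and that $\nabla g_j(y)\notin N_y$ for $j\in J_i$ and $y\in X\cap\overline{O_i}$.

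Let $\beta_j\ge0$ be a smooth function whose zero set is the union of the $\overline{O_i}$ with $j\in J_i$. By (9), the system

$$G\le0,\qquad g_j-\beta_j\le0\quad(j=1,\dots,p) \tag{10}$$

describes $X$ in $\bigcup_iO_i$.

Let $y\in X$ and take $\xi$ in the relative interior of $T_X(y)$. If $g_j-\beta_j$ is active at $y$, then $g_j(y)=\beta_j(y)=0$, and its gradient is $\nabla g_j(y)\notin N_y$. The corresponding linear form is nonpositive on $T_X(y)$ and is not identically zero there. So $\langle\nabla g_j(y),\xi\rangle<0$.

The active gradients of $G$ are orthogonal to $\xi$. Therefore a nonnegative relation among the active gradients of (10) involves only $G$. Since $G$ is quasinormal, so is (10). We finish by applying (8). □

## 4 Relations with other constraint qualifications

Under CPLD, the theorem of [1] gives a quasinormal description of size $\ell$. One might expect a linear bound under every rank condition that permits local reduction. We show that this is false.

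For a system of equations, C-CRSC holds at $x$ if some subsystem has a Jacobian of constant rank near $x$, and $h'$ has constant rank on the zero set of that subsystem near $x$ [7], [9, Definition 3.3]. The *local error bound* holds at $x$ if $\operatorname{dist}(z,X)\le C\|h(z)\|$ for some $C$ and all $z$ near $x$.

**Counterexample 1.** *For every $\ell\ge3$, there is a compact set $X$ described by $\ell$ smooth equations that satisfy C-CRSC and the local error bound at every feasible point, such that the least size of a quasinormal description of $X$ is exactly $\lfloor\ell^2/4\rfloor+2$.*

Let $q=\ell-1$. The variables are a symmetric $q\times q$ matrix $Y$ and a vector $v\in\mathbb R^q$. For nonsingular $Y$, let $P(Y)$ be the orthogonal projector onto the span of the eigenvectors with positive eigenvalues. It depends smoothly on $Y$. Consider the $\ell$ equations

$$\|Y^2-I\|_F^2+\|v\|^2-\tfrac14=0,\qquad P(Y)v=0. \tag{11}$$

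The matrix $Y$ is nonsingular when $\|Y^2-I\|_F<1$. To define the second group of equations everywhere, multiply it by $\chi(\|Y^2-I\|_F^2)$, where $\chi$ is smooth, equals $1$ on $(-\infty,1/2]$ and vanishes on $[3/4,\infty)$. Call the resulting smooth map $h$. Its zero set $X$ is compact.

*The qualifications.* Let $(Y,v)\in X$ and $s=\operatorname{rank}P(Y)$. Near this point, the equations $P(Y)v=0$ define the total space $Z$ of a vector bundle over an open set of matrices. So $Z$ is a manifold of codimension $s$. Differentiating $Pv=P(Pv)$ at a zero shows that the derivative of $(Y,v)\mapsto P(Y)v$ takes values in $\operatorname{range}P(Y)$. Variations of $v$ give this whole range.

The first equation has a nonzero derivative along $Z$. If $v\ne0$, use the direction $(0,v)$. If $v=0$, use the direction $(Y(Y^2-I),0)$, in which the derivative is $4\|Y(Y^2-I)\|_F^2>0$. Hence $X$ is locally a manifold of codimension $s+1$, and $h'$ restricts to an isomorphism

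$$N_{(Y,v)}\ \cong\ \mathbb R\oplus\operatorname{range}P(Y). \tag{12}$$

Choose $s+1$ equations whose gradients are independent at the given point. Their zero set is locally a manifold that contains $X$ and has the same dimension, so the two sets coincide near the point. This proves reducibility and C-CRSC. The error bound for the chosen subsystem, whose Jacobian has full rank, implies the error bound for $h$.

*The upper bound.* The gradient of the first equation vanishes nowhere on $X$. By Theorem 3, $\lfloor\ell^2/4\rfloor+2$ quasinormal inequalities describe $X$.

*The lower bound.* Take $s=\lfloor\ell/2\rfloor$, so that $1\le s\le q-1$. Choose $a>0$ with $q(a^2-1)^2=1/4$. The map

$$\iota:\mathrm{Gr}(s,q)\to X,\qquad\iota(Q)=\big(a(2Q-I),\,0\big)$$

takes values in one component $M$ of $X$, whose codimension is $r=s+1$. Let $\gamma$ be the bundle over $\mathrm{Gr}(s,q)$ with fiber $\operatorname{range}Q$. By (12), $\iota^*N\cong\mathbb R\oplus\gamma$.

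The section $Q\mapsto(Qe_1,\dots,Qe_{q-s})$ of the sum of $q-s$ copies of $\gamma$ has exactly one zero, the projector onto the last $s$ coordinates. Nearby subspaces are graphs of linear maps $T:\mathbb R^s\to\mathbb R^{q-s}$, and the derivative of the section at the zero is $T\mapsto T^T$. So the zero is transversal. The top Stiefel-Whitney class of this sum counts zeros modulo $2$, and it equals $w_s(\gamma)^{q-s}$. Therefore this class is nonzero, and so

$$w_s(N)^{q-s}\ne0.$$

Apply Theorem 1 with $k=s(q-s)$. Every quasinormal system that describes $X$ has size at least

$$(s+1)+s(q-s)+1=s(\ell-s)+2=\lfloor\ell^2/4\rfloor+2.\qquad\square$$

The lower bound survives changes of variables and the addition of variables that are smooth functions of the original ones. Indeed, suppose that a quasinormal system, in any number of variables, has an isolated feasible component that is a manifold diffeomorphic to $M$. By (T3), its normal classes are those of $M$, and $w_s(N)\ne0$ forces its codimension to be at least $s+1$. Theorem 1 then gives the same bound.

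## 5 Conclusions

The implication from CPLD to quasinormality extends to locally reducible systems with compact feasible set, provided that the constraints may be rewritten. Near one point the rewriting requires no additional constraints. On the whole feasible set, the worst case for $\ell\ge3$ constraints lies between $\lfloor\ell^2/4\rfloor+2$ and $\lfloor(\ell+1)^2/4\rfloor+\ell+1$. For systems of equations in which one gradient vanishes nowhere on the feasible set, the first number is the exact worst case.

The descriptions constructed here use cut-off functions. They are not analytic, and we make no claim about their numerical conditioning. Two questions remain open. One is the exact linear term in the general worst case. The other is the least size of a quasinormal description of an arbitrary compact manifold, for which Theorem 1 and Lemma 5 give bounds that need not coincide.
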